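\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\tr}{tr}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{rem}{Remark}
\newtheorem{exmp}{Example}

\title{Single-crystal realizations of linear quantum systems for Gaussian state covariance assignment}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper shows that every zero-mean Gaussian state can be stabilized exactly with one pumped crystal, one lossy cavity and time-independent passive couplings, provided that lossless auxiliary modes are available. We also bound the time this takes. Consider a pure target with squeezing parameters $r_1,\dots,r_N$, the largest being $r$. Over all stable time-invariant linear systems with passively coupled vacuum inputs, the optimal product of total pump strength and relaxation time is of order $r^2+\sum_j r_j$. If the passive couplings are unrestricted, one crystal attains this order up to a factor $\log(2+r)$. If all rates are bounded and the couplings are short-ranged on a two-dimensional grid, one crystal still suffices, and the size and the relaxation time are polynomial in $N$ and $r$.
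\end{abstract}

\noindent\textit{Keywords:} Linear quantum system, Covariance assignment, Gaussian state, Reservoir engineering, Relaxation time.

\section{Introduction}

In a covariance assignment problem, one designs a stable system whose stationary covariance matrix has a prescribed value~\cite{HS87}. For a linear quantum system, this amounts to making a chosen Gaussian state the limit of the dynamics from every initial condition. Koga and Yamamoto~\cite{KY12} parametrized all $N$-mode systems that do this for a pure $N$-mode target. The members of this family differ greatly in cost. In quantum optics, beam splitters, detunings and leaky mirrors are passive and comparatively cheap, whereas each term that creates photons needs a \emph{pumped crystal}.

Ma, Woolley, Petersen and Yamamoto~\cite{MWPY} asked which of these systems are simple to build. They gave a cascade realization of every pure Gaussian state, and they characterized the pure states that admit local dissipation. They also observed, following~\cite{IY13}, that one auxiliary mode makes local dissipation always possible. The crystals are then moved into the Hamiltonian. They proposed the number of crystals as a design criterion, realized a four-mode cluster state with three, and conjectured that three is the minimum for a locally dissipative realization of that state.

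Earlier results suggest that few crystals should give few states. In a feedforward unitary circuit, each nonzero squeezing parameter needs its own single-mode squeezer~\cite{B05}. Passive lattices with one squeezed reservoir were studied in~\cite{MWPY17,YC18}. Zippilli and Vitali~\cite{ZV21} proved that the pure states obtained with a single-site reservoir are precisely those whose squeezing parameters are all equal. A reservoir acting on several sites can produce unequal parameters~\cite{MPW17,PWC23}, and general targets can be reached with $N$ modulated lossy qubits~\cite{YGPN}. In a closed system, a rank-one quench can make all $N$ squeezing parameters nonzero, although this does not prescribe their values~\cite{A26}. Speed is a second difficulty. At fixed pump strength, the standard two-tone scheme~\cite{KMC13} slows down exponentially with the squeezing parameter; see~\cite{PC24} for related trade-offs between time and entanglement.

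We therefore consider two questions. How many crystals does covariance assignment need? And how fast can the target be approached with a given total pump strength? We allow auxiliary modes throughout and, as in~\cite{MWPY}, we assume that there is no loss other than the designed one.

Our first result is a speed limit. Suppose a stable time-invariant system with passively coupled vacuum inputs generates a pure state with squeezing parameters $r_j$ and $r=\max_j r_j$. We show that its total pump strength $\eps$ and relaxation time $\tau$ satisfy
\[
\eps\tau\ \ge\ \max\Big\{\tfrac56\sum_j r_j,\ \tfrac18 r^2\Big\},
\]
and that this is sharp up to an absolute constant for every pure target. The sum $\sum_j r_j$ is also the cost of closed-system preparation~\cite{ILW16}. The term $r^2$ is the additional price of stability.

Our second result is a \emph{single-crystal realization}. One nondegenerate crystal and one lossy mode generate any pure Gaussian state. When the passive couplings are not bounded in advance, this can be done with $\eps\tau=O(r^2+\sum_j r_j\log(2+r_j))$. Thus, at equal total pump strength, additional crystals can save at most a factor $O(\log(2+r))$ in time, however large $N$ is. The key point is that a single crystal can drive a whole chain of modes with increasing squeezing.

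Our third result is a \emph{lattice realization}. Every zero-mean Gaussian state, pure or mixed, is generated by a short-range passive grid with one crystal, one lossy site and all rates at most one. Its size and relaxation time are polynomial in $N$ and $\log\norm V$, where $V$ is the target covariance matrix. For bounded $\norm V$ it has $O(N^2)$ sites and $\tau=O(N^2\log N)$. Among bounded-degree systems of this kind, the first bound is of optimal order and the second is optimal up to the logarithm.

\textit{Notation.} The symbols $\norm\cdot$, $\norm\cdot_1$ and $\norm\cdot_F$ denote the Euclidean or operator norm, the trace norm and the Frobenius norm. We write $\ip xy=x^\dagger y$, and $e_j$ is a standard basis vector. For a real symmetric matrix $X$, $X_+$ is its positive part, and $\log^+=\max\{\log,0\}$. We write $a\lesssim b$ or $a=O(b)$ when $a$ is at most an absolute constant times $b$.

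\section{Preliminaries}

Consider $n$ modes with annihilation operators $\hat a_j=(\hat q_j+i\hat p_j)/\sqrt2$, driven by vacuum fields. The Hamiltonian and the coupling vector are time-independent and have the form
\begin{equation}\label{model}
\hat H=\sum_{j,k}\Omega_{jk}\hat a_j^*\hat a_k+\frac12\sum_{j,k}\big(g_{jk}\hat a_j^*\hat a_k^*+g_{jk}^*\hat a_j\hat a_k\big),\qquad \hat L=\Lambda\hat a,
\end{equation}
where $\Omega=\Omega^\dagger$ and $g=g^\top$. All crystals are contained in $g$, and we call $\eps\triangleq\norm g_1$ the \emph{total pump strength}. In~\cite{NJD09,MWPY}, a Lindblad operator containing creation operators is built from a crystal and a damped auxiliary cavity. Here such a cavity is kept as one of the modes, so that its crystal is counted.

The mean amplitudes obey
\begin{equation}\label{mean}
\dot\alpha=-i\Omega\alpha-ig\bar\alpha-\tfrac12\Lambda^\dagger\Lambda\alpha .
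\end{equation}
Let $\mathcal A$ be the real $2n\times2n$ matrix of this equation in quadratures. Let $G$ and $D$ be the real matrices of the maps $\alpha\mapsto-ig\bar\alpha$ and $\alpha\mapsto\Lambda^\dagger\Lambda\alpha$. Both are symmetric, $D\ge0$, and the eigenvalues of $G$ are plus and minus the singular values of $g$. Let $W(t)$ be twice the covariance matrix, so that the vacuum has $W=I$. Then
\begin{equation}\label{lyap}
\dot W=\mathcal AW+W\mathcal A^\top+D,\qquad \mathcal A+\mathcal A^\top=2G-D,\qquad \tr G_+=\eps .
\end{equation}

The system is \emph{stable} if $\mathcal A$ is Hurwitz. It then has a unique steady state, which is Gaussian with some matrix $W_\infty>0$. By~\eqref{lyap}, the matrices $\Phi(t)=W_\infty^{-1/2}e^{\mathcal At}W_\infty^{1/2}$ form a contraction semigroup. We define the \emph{relaxation time} by
\[
\tau\triangleq\min\{t:\norm{\Phi(t)}\le e^{-1}\}.
\]
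Equivalently, $\tau$ is the time needed for the relative error $\norm{W_\infty^{-1/2}W(t)W_\infty^{-1/2}-I}$ of the whole system to fall by a factor $e^2$, from every initial covariance. Rescaling time leaves $\eps\tau$ unchanged. A \emph{passive transformation} $\hat a\mapsto U\hat a$, with $U$ unitary, preserves the form~\eqref{model} as well as $\eps$ and $\tau$.

A stable system~\eqref{model} is a \emph{realization} of an $N$-mode zero-mean Gaussian state if its steady state, restricted to $N$ designated modes, equals that state. The other modes are auxiliary. It is a \emph{single-crystal realization} if there are three distinct auxiliary modes $j,k,l$ such that
\[
\hat H=(\text{passive terms})+\frac{i\eps}{2}\big(\hat a_j^*\hat a_k^*-\hat a_j\hat a_k\big),\qquad \hat L=\sqrt\kappa\,\hat a_l .
\]
As in~\cite{MWPY}, this nondegenerate interaction counts as one crystal. Such a system is locally dissipative in the sense of~\cite{MWPY}.

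We use the Bloch--Messiah decomposition~\cite{B05}: every zero-mean pure Gaussian state is a passive transformation of a product of squeezed vacua with $W=\diag[e^{2r_j},e^{-2r_j}]$, $r_j\ge0$. The numbers $r_j$ are its \emph{squeezing parameters}.

All our constructions have the following form. A \emph{scheme} consists of \emph{levels} $s_j\ge0$, a real matrix $S=-S^\top$, and a real vector $\ell$ supported on $\{j:s_j=0\}$, such that $A\triangleq S-\frac12\ell\ell^\top$ is Hurwitz. Put $\tau(A)=\min\{t:\norm{e^{At}}\le e^{-1}\}$. The next lemma is a special case of the parametrization in~\cite{KY12}.

\begin{lem}\label{scheme}
Given a scheme, let
\[
\Omega_{jk}=iS_{jk}\cosh(s_j-s_k),\qquad g_{jk}=iS_{jk}\sinh(s_j-s_k),\qquad \Lambda=\ell^\top .
\]
Then the system~\eqref{model} is stable, its steady state is the product of squeezed vacua with parameters $s_j$, and $\tau=\tau(A)$.
\end{lem}

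\begin{proof}
Let $R=\diag[s_j]$, so that $R\ell=0$. Equation~\eqref{mean} gives $\mathcal A=e^RAe^{-R}\oplus e^{-R}Ae^R$ and $D=\ell\ell^\top\oplus\ell\ell^\top$. Hence $W_\infty=e^{2R}\oplus e^{-2R}$ solves the Lyapunov equation, and $\Phi(t)=e^{At}\oplus e^{At}$.
\end{proof}

Suppose that there are orthogonal real vectors $u,v$ with
\begin{equation}\label{cauchy}
S_{jk}\sinh(s_j-s_k)=u_jv_k+v_ju_k\qquad\text{for all }j,k.
\end{equation}
Then the active part of $\hat H$ is one crystal coupling the modes $u^\top\hat a/\norm u$ and $v^\top\hat a/\norm v$, and $\eps=2\norm u\norm v$. If $u$ or $v$ is zero, there is no active part. Condition~\eqref{cauchy} says that $S$ is a Cauchy-like matrix~\cite{KS95}. Such a matrix can have large rank although $g$ has rank two.

Relaxation times will be estimated with an elementary form of the Gearhart--Pr\"uss theorem; see~\cite{W21} for a sharper one.

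\begin{lem}\label{GP}
Let $A$ be real with $A+A^\top\le0$. Suppose that $\norm x\le K\norm{(i\omega-A)x}$ for all real $\omega$ and all complex $x$. Then $A$ is Hurwitz and $\tau(A)\le e\pi K$.
\end{lem}

\begin{proof}
The eigenvalues of $A$ have nonpositive real parts and none is on the imaginary axis. Let $x(t)=e^{At}x(0)$, and let $z(t)=\sin(\pi t/T)x(t)$ on $[0,T]$, extended by zero. Plancherel's theorem gives $\norm z_{L^2}\le K\norm{\dot z-Az}_{L^2}$. Since $\norm{x(t)}$ is nonincreasing, this yields $\norm{x(T)}\le(\pi K/T)\norm{x(0)}$.
\end{proof}

\section{The speed limit}

In this section the number of crystals, auxiliary modes and loss channels is arbitrary. The auxiliary modes may end in a mixed state.

\begin{thm}\label{lower}
If a stable system~\eqref{model} starts in the vacuum, then for all $t\ge0$,
\begin{equation}\label{growth}
\tr\log^+W(t)\le2\eps t,\qquad \norm{W(t)}\le1+\tfrac14\exp\sqrt{32\eps t}.
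\end{equation}
Every realization of a pure Gaussian state with squeezing parameters $r_j$ and $r=\max_jr_j$ satisfies
\[
\eps\tau\ge\max\Big\{\tfrac56\sum_jr_j,\ \tfrac18r^2\Big\}.
\]
\end{thm}

\begin{proof}
Let $f$ be a $C^1$ function that vanishes on $(0,1]$ and satisfies $0\le xf'(x)\le1$. By~\eqref{lyap},
\[
\frac{d}{dt}\tr f(W)=2\tr\big(Wf'(W)G\big)-\tr\big((W-I)f'(W)D\big)\le2\eps .
\]
Letting $f$ tend to $\log^+$ proves the first inequality in~\eqref{growth}.

For the second, note that $W(t)-I=2\int_0^te^{\mathcal As}Ge^{\mathcal A^\top s}ds$. We may assume $\eps>0$. With $F=G_+^{1/2}$ and any $\gamma>0$,
\begin{equation}\label{laplace}
\norm{W(t)}\le1+2e^{2\gamma t}\int_0^\infty e^{-2\gamma s}\norm{e^{\mathcal As}F}_F^2\,ds .
\end{equation}
For $\re z\ge0$ define $\Theta(z)=I+2F(z-\mathcal A)^{-1}F$. If $x=(z-\mathcal A)^{-1}Fy$, then $\mathcal A+\mathcal A^\top\le2F^2$ gives
\[
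(\re z)\norm x^2\le\norm{Fx}^2+\re\ip{Fx}{y}=\tfrac14\big(\norm{\Theta(z)y}^2-\norm y^2\big).
\]
So all singular values $\lambda_k$ of $\Theta(z)$ are at least one. Put $\psi=\log|\det\Theta|\ge0$. Summing over an orthonormal basis of vectors $y$, and using $\sum_k(\lambda_k^2-1)\le\prod_k\lambda_k^2-1$, we get
\begin{equation}\label{frob}
4(\re z)\norm{(z-\mathcal A)^{-1}F}_F^2\le e^{2\psi(z)}-1 .
\end{equation}
Because $\mathcal A$ is Hurwitz, $\psi$ is bounded and harmonic on the closed right half-plane. It is therefore the Poisson integral of its boundary values. Since $\gamma\psi(\gamma)\to2\tr F^2=2\eps$ as $\gamma\to\infty$, these values have integral $2\pi\eps$. Hence
\[
\int_{\mathbb R}\psi(\gamma+i\omega)\,d\omega=2\pi\eps,\qquad \psi(\gamma+i\omega)\le2\eps/\gamma .
\]
By convexity, $e^{2\psi}-1\le\frac{\gamma}{2\eps}(e^{4\eps/\gamma}-1)\psi$ on the line $\re z=\gamma$. By~\eqref{frob} and Plancherel's theorem, the integral in~\eqref{laplace} is then at most $\frac18e^{4\eps/\gamma}$. The choice $\gamma=\sqrt{2\eps/t}$ completes the proof of~\eqref{growth}.

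Now consider a realization. By eigenvalue interlacing, $\tr\log^+W_\infty\ge2\sum_jr_j$ and $\norm{W_\infty}\ge e^{2r}$. Put $X=I-W_\infty^{-1}$ and $Q=\Phi(\tau)X_+\Phi(\tau)^\top$. Starting from the vacuum,
\begin{equation}\label{Wtau}
W(\tau)=W_\infty^{1/2}\big(I-\Phi(\tau)X\Phi(\tau)^\top\big)W_\infty^{1/2}\ge W_\infty^{1/2}(I-Q)W_\infty^{1/2}.
\end{equation}
Here $0\le Q\le e^{-2}I$ and $\tr Q\le e^{-2}\tr\log^+W_\infty$. Compress~\eqref{Wtau} to the spectral subspace on which $W_\infty>1$ and take determinants. By interlacing,
\[
2\eps\tau\ge\tr\log^+W(\tau)\ge\tr\log^+W_\infty-\frac{\tr Q}{1-e^{-2}}\ge\tfrac56\tr\log^+W_\infty .
\]
This proves $\eps\tau\ge\frac56\sum_jr_j$, which also gives $\eps\tau\ge r^2/8$ when $r\le1$. When $r>1$, \eqref{Wtau} gives $\norm{W(\tau)}\ge(1-e^{-2})e^{2r}\ge1+\frac14e^{2r}$. Then~\eqref{growth} yields $2r\le\sqrt{32\eps\tau}$.
\end{proof}

\begin{rem}
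The first inequality in~\eqref{growth} does not use stability. It is a continuous-time version of the squeezing cost bound of Idel, Lercher and Wolf~\cite{ILW16}. The second rests on Bode's sensitivity integral~\cite{B45}, and it fails without stability: an undamped amplifier has $\log\norm{W(t)}=2\eps t$.
\end{rem}

\section{The single-crystal realization}

The two-tone scheme of~\cite{KMC13} has two levels, $0$ and $r$. It has $\eps=2|S_{10}|\sinh r$ and $\tau\ge(1-e^{-1})/|S_{10}|$, so that $\eps\tau\ge\sinh r$. To approach Theorem~\ref{lower}, we climb from level $0$ to level $r$ in steps of bounded size. A nearest-neighbour chain would need a crystal at every step. We show that adding small long-range couplings lets one crystal serve all the steps.

\subsection{Three constructions}

Let $\delta\ge1$ be a large absolute constant, which is fixed in the Appendix. A scheme is \emph{admissible} if it satisfies~\eqref{cauchy}, the vectors $u,v,\ell$ have disjoint supports, and
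\begin{equation}\label{adm}
u_j\ne0\ \Rightarrow\ s_j\in2\delta\mathbb Z,\qquad v_j\ne0\ \Rightarrow\ s_j\notin2\delta\mathbb Z .
\end{equation}

\begin{lem}\label{ladder}
Let $r\ge1$, $m\ge1$ and $r_1,\dots,r_m\in[0,r]$. There is an admissible scheme with $O(m+r)$ modes and $u,v\ne0$, whose levels include $r_1,\dots,r_m$ with multiplicity and do not exceed $r+2\delta$, such that
\[
\eps\lesssim r,\qquad \norm\Omega\lesssim r,\qquad \norm A\lesssim1,\qquad \tau\lesssim r+m\log(2m).
\]
\end{lem}

\begin{proof}
Let $n=2\lceil r/(2\delta)\rceil$. For each $k$, choose an even $j_k\in[0,n]$ with $|r_k-j_k\delta|\le\delta$.

Put $\theta=0.99$, and define sequences $\pi^p$ on $\mathbb Z$ by $\pi^p_j=\theta^{|j-p|}$. A \emph{profile} is a finite nonnegative combination of these sequences, and its \emph{mass} is the sum of the coefficients. The entries of a profile add up to $199$ times its mass. Define a profile $\Delta$ of mass $4$, and decreasing weights $w_j$, by
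\begin{equation}\label{taper}
\Delta=\pi^0+\pi^n+\frac1{n+1}\sum_{p=0}^n\pi^p+\frac1m\sum_{k=1}^m\pi^{j_k},\qquad
w_j=1+10^{-6}\sum_{p>j}\Delta_p\in[1,1.001].
\end{equation}

We first build a chain with sites $-1,0,\dots,n$. Its levels are $s_{-1}=0$ and $s_j=j\delta$ for $j\ge0$, and $\ell=\sqrt2\,e_{-1}$. Let $T$ be the skew-symmetric matrix whose nonzero entries are
\[
T_{0,-1}=-T_{-1,0}=w_{-1}w_0,\qquad
T_{jk}=\frac{w_jw_k\sinh\delta}{\sinh((j-k)\delta)}\quad(0\le j,k\le n,\ j-k\text{ odd}).
\]
On the chain we take $S=T$. We put $u_j=w_j$ for even $j\ge0$, and $v_j=w_j\sinh\delta$ for odd $j\ge1$.

Next we attach the targets. Define a vector $\phi_k$, supported on the even sites of the chain, by
\[
\phi_k(j_k)=w_{j_k},\qquad \phi_k(j)=w_j\frac{\sinh(r_k-j_k\delta)}{\sinh(r_k-j\delta)}\quad(j\ne j_k).
\]
Since $\sinh a/\sinh b\le e^{a-b}$ for $0\le a\le b$ with $b>0$, we have
\begin{equation}\label{decay}
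|\phi_k(j)|\le w_j\,e^{-\delta(|j-j_k|-2)}\qquad(j\ne j_k).
\end{equation}
For each $k$, add two modes $k',k''$ at level $r_k$, and set
\[
S_{k''k'}=\omega_k,\qquad S_{k'j}=\sqrt2\,c\,\phi_k(j),\qquad v_{k'}=\sqrt2\,c\sinh(r_k-j_k\delta).
\]
Extend $S$ by skew-symmetry. All other entries of $S$, $u$ and $v$ are zero. Conditions~\eqref{cauchy} and~\eqref{adm} hold by substitution, for any $c$ and $\omega_k$.

The Appendix shows that $\omega_k\in(0,1.8]$ and $0<c\lesssim m^{-1/2}$ can be chosen so that
\begin{equation}\label{mainres}
\sup_{\omega\in\mathbb R}\norm{(i\omega-A)^{-1}}\lesssim n+m\log(2m).
\end{equation}
Lemma~\ref{GP} then gives stability and the bound on $\tau$. Moreover, $\norm u^2\lesssim n$ and $\norm v^2\lesssim n+mc^2\lesssim n$, so $\eps\lesssim r$. The entries of $T$ decay exponentially and $\norm{\phi_k}\lesssim1$, so $\norm A\lesssim1$. Finally, the entries of $\Omega$ are $O(1)$ within the chain and within each pair $k',k''$. By~\eqref{decay} they are $O(c)$ between the chain and the targets. Hence $\norm\Omega\lesssim n+c\sqrt{mn}\lesssim r$.
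\end{proof}

The second construction lets several schemes share one crystal and one loss channel. Separating modes by opposite detunings is a familiar device~\cite{WC14,MPW17}. Here the detunings affect only the convergence rate, and the steady state remains exact.

\begin{lem}\label{mux}
Given finitely many admissible schemes with parameters $(\eps_b,\tau_b)$, $b=1,2,\dots$, there is an admissible scheme with $\eps\tau\le4\sum_b\eps_b\tau_b$. For each mode of each given scheme, it has a separate mode of the same level on which $u$, $v$ and $\ell$ vanish.
\end{lem}

\begin{proof}
Rescale time in each scheme so that $\tau_b=1$. Rescale $u_b,v_b$ so that $\norm{u_b}^2=\norm{v_b}^2=\eps_b/2$, taking both to be zero if $\eps_b=0$. Double every mode, and put
\[
u=\sqrt2\bigoplus_bu_b\otimes e_1,\qquad v=\sqrt2\bigoplus_bv_b\otimes e_1,\qquad \ell=\sqrt2\bigoplus_b\ell_b\otimes e_1 .
\]
Let $S'$ have diagonal blocks $2S_b\otimes e_1e_1^\top$. For $j,k$ in different blocks, define $S'_{jk}$ by~\eqref{cauchy} if $s_j\ne s_k$, and put $S'_{jk}=0$ otherwise. In the latter case the right side of~\eqref{cauchy} vanishes by~\eqref{adm}. Let
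\[
Z=\bigoplus_b b\,I\otimes\begin{bmatrix}0&-1\\1&0\end{bmatrix},\qquad S=S'+\lambda Z,\qquad A'=S'-\tfrac12\ell\ell^\top .
\]
Since $Z$ only joins equal levels, \eqref{cauchy} holds for every $\lambda$, with $\eps=2\sum_b\eps_b$.

The average of $e^{-tZ}A'e^{tZ}$ over $[0,2\pi]$ is $\bar A=\bigoplus_bA_b\otimes I_2$. Indeed, different blocks rotate at different frequencies, and $2e_1e_1^\top$ averages to $I_2$. By the averaging theorem for linear differential equations, $e^{-\lambda tZ}e^{t(A'+\lambda Z)}\to e^{t\bar A}$ as $\lambda\to\infty$, for each fixed $t$. We have $\norm{e^{2\bar A}}\le e^{-2}$, and $e^{-\lambda tZ}$ is orthogonal. So $\norm{e^{2(A'+\lambda Z)}}\le e^{-1}$ for some finite $\lambda$. For this $\lambda$, the matrix $A=A'+\lambda Z$ is Hurwitz and $\tau\le2$. The second copies are the required modes.
\end{proof}

The third construction attaches a line of copies to a given system.

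\begin{lem}\label{copy}
Let $A$ be real and Hurwitz, with $A+A^\top\le0$ and $\norm A\le1$. For $L\ge1$, let $J$ be the skew-symmetric tridiagonal matrix on $\{0,\dots,L\}$ with $J_{j+1,j}=b_j\triangleq\sqrt{1-j/L}$. Then $\tilde A=e_0e_0^\top\otimes A+J\otimes I$ is Hurwitz, and $\tau(\tilde A)\lesssim L\,\tau(A)$.
\end{lem}

\begin{proof}
Write $\tau=\tau(A)$, and note that $\tau\ge1$. Let $y=(i\omega-\tilde A)x$, where $x$ has blocks $x_0,\dots,x_L$. Since $\norm{\tilde A}\le3$, we have $\norm x\le\norm y$ when $|\omega|\ge4$. Assume $|\omega|\le4$.

The matrix $P=I+\tau^{-1}\int_0^\infty e^{A^\top t}e^{At}dt$ satisfies $I\le P\le3I$ and $A^\top P+PA\le-I/\tau$. Taking the real part of $\ip{(I\otimes P)x}{y}$ gives $\norm{x_0}^2\le6\tau\norm x\norm y$. Block $0$ of the equation gives $\norm{x_1}\le5\norm{x_0}+\norm y$.

Let $(\Pi x)_j=b_{j-1}x_{j-1}+b_jx_{j+1}$, with $b_{-1}=b_L=0$. Then $\Pi$ is symmetric, $\norm\Pi\le2$, and
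\[
\frac1L\sum_{j\ge1}\norm{x_j}^2-\norm{x_0}^2=-\re\ip{\Pi x}{(J\otimes I)x}=\re\ip{x_1}{Ax_0}+\re\ip{\Pi x}{y}.
\]
Therefore $\norm x^2/L\le7\norm{x_0}^2+3\norm x\norm y\le45\tau\norm x\norm y$. Now apply Lemma~\ref{GP}.
\end{proof}

\subsection{The single-crystal realization}

\begin{thm}\label{upper}
Consider a zero-mean pure Gaussian state, other than the vacuum, with squeezing parameters $r_1,\dots,r_N$ and $r=\max_jr_j$. Allow auxiliary modes, and place no bound on $\Omega$ and $\Lambda$.
\begin{enumerate}
\item[(a)] The state has a realization with $\eps\tau\lesssim r^2+\sum_jr_j$. Hence the bound on $\eps\tau$ in Theorem~\ref{lower} is sharp up to an absolute constant.
\item[(b)] The state has a single-crystal realization with $\eps\tau\lesssim r^2+\sum_jr_j\log(2+r_j)$.
\end{enumerate}
\end{thm}

\begin{proof}
By the Bloch--Messiah decomposition, it is enough to generate the product of squeezed vacua with parameters $r_j$ and then apply a passive transformation to these $N$ modes.

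For each $r_j\le1$, use Lemma~\ref{copy} with the scalar $A=-1$ and $L=2$, and assign the levels $0,0,r_j$. This is an admissible scheme with $\ell=\sqrt2e_0$, $u=e_1$ and $v=b_1\sinh(r_j)e_2$. It has $\eps\tau\lesssim r_j$. Divide the remaining parameters into groups $2^{p-1}<r_j\le2^p$, $p\ge1$, and let $N_p$ be the size of group $p$.

(a) For each nonempty group, list its parameters together with the integers $0,\dots,2^p$ in nondecreasing order. Use this list as the levels in Lemma~\ref{copy}, with $A=-1$ and $L=2^p+N_p$. Consecutive levels differ by at most one. Hence $\eps\le2\sum_j\sinh(s_{j+1}-s_j)\lesssim2^p$, and $\eps\tau\lesssim4^p+2^pN_p$. Rescale all the schemes to $\tau=1$ and take their direct sum, so that the pump strengths add. The sum of $4^p$ over nonempty groups is $O(r^2)$, and $\sum_p2^pN_p\le2\sum_jr_j$.

(b) Split each nonempty group into at most $1+2^{-p}N_p$ batches of size at most $2^p$. For a batch of size $m$, Lemma~\ref{ladder} gives an admissible scheme with $\eps\tau\lesssim4^p+p\,2^pm$. The total for the group is $O(4^p+p\,2^pN_p)$. Merge all these schemes, and those for $r_j\le1$, by Lemma~\ref{mux}. Since $p\lesssim\log(2+r_j)$ within group $p$, the result satisfies the stated bound.

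Choose the $N$ designated modes among those on which $u,v,\ell$ vanish. The vectors $u,v,\ell$ are nonzero and mutually orthogonal. A real orthogonal transformation of the auxiliary modes therefore turns them into multiples of three basis vectors. This gives a single-crystal realization.
\end{proof}

\begin{rem}
Part (b) matches Theorem~\ref{lower} up to a constant when $r$ is bounded, and also when $N\lesssim r/\log(2+r)$. We do not know whether the logarithm is needed in the remaining cases.
\end{rem}

\subsection{Example}

\begin{exmp}
The conjecture in~\cite[Example~2]{MWPY} concerns the cluster state
\[
V=\frac12\begin{bmatrix}e^{2\alpha}I&e^{2\alpha}X\\e^{2\alpha}X&e^{-2\alpha}I+e^{2\alpha}X^2\end{bmatrix},\qquad
X=\begin{bmatrix}0&1&0&0\\1&0&1&0\\0&1&0&0\\0&0&0&\sqrt2\end{bmatrix}.
\]
Take $\alpha>0$. The eigenvalues of $X$ are $0,-\sqrt2,\sqrt2,\sqrt2$. So the squeezing parameters are $\alpha,\beta,\beta,\beta$, where $2\cosh2\beta=3e^{2\alpha}+e^{-2\alpha}$.

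Give five modes $0,\dots,4$ the levels $0,\alpha,\beta,\beta,\beta$. Let $\ell=e_0$, and let the nonzero entries of $S$ below the diagonal be $S_{20}=S_{21}=S_{32}=S_{43}=1$. Then~\eqref{cauchy} holds with
\[
u=\sinh(\beta)e_0+\sinh(\beta-\alpha)e_1,\qquad v=e_2 .
\]
An eigenvector of $A$ with eigenvalue $\lambda$ on the imaginary axis has $x_0=0$ and $Sx=\lambda x$. This gives $x_2=0$, $\lambda x_1=0$, $x_1=x_3$, $x_4=-\lambda x_3$ and $x_3=\lambda x_4$, which force $x=0$. Hence $A$ is Hurwitz.

After a passive transformation of modes $1,\dots,4$, we obtain the cluster state from five cavities, one leaky mirror and one crystal. The circuit in~\cite{MWPY} uses three crystals. Our crystal acts on two superpositions of the cavity modes. With more auxiliary cavities, Theorem~\ref{upper}(b) places it between two individual cavities. So the minimum is one as soon as either passive mixing around the crystal or further passive cavities are permitted. We make no claim about the narrower reading of the conjecture that permits neither.
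\end{exmp}

\section{The lattice realization}

The passive couplings in Theorem~\ref{upper} may be dense and strong. We now remove both features, and also allow mixed targets. The idea is to lay out an interferometer along the columns of a static grid, in the manner of Feynman's clock Hamiltonian~\cite{F85}. Related copying of a steady state along passive chains appears in~\cite{ZPAI13}.

\begin{thm}\label{lattice}
Let $V$ be the covariance matrix of an $N$-mode zero-mean Gaussian state, pure or mixed, and put $r=\max\{1,\frac12\log(4\norm V)\}$. This state has a single-crystal realization on an $n\times(n+1)$ grid, with $n\lesssim N+r$, such that:
\begin{enumerate}
\item[(i)] only sites at distance at most $3$ are coupled, and the crystal joins two adjacent sites;
\item[(ii)] $\eps\le1$, $\kappa\le1$, and $|\Omega_{jk}|\le1$ for all $j,k$;
\item[(iii)] the target occupies $N$ consecutive sites of the last column;
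\item[(iv)] $\tau\lesssim r\,(N+r)\big(r+N\log(2N)\big)$.
\end{enumerate}
\end{thm}

\begin{proof}
Write the target in Williamson normal form, and purify each thermal mode with a partner mode. The covariance matrix of the resulting pure $2N$-mode state has two diagonal blocks. One is $V$. The other is diagonal and consists of symplectic eigenvalues of $V$, which are at most $\norm V$. The whole matrix thus has norm at most $2\norm V$, so its squeezing parameters are at most $r$.

Apply Lemma~\ref{ladder} to these $2N$ parameters, and let $n$ be the number of modes obtained. Slow down time by a factor $O(r)$, so that $\norm A$, $\norm\Omega$, $\eps$ and $\norm\ell^2$ are at most one. Then $\tau(A)\lesssim r(r+N\log(2N))$.

Now apply Lemma~\ref{copy} with $L=n$. Regard each block as a column of the grid, and give every column the same list of levels. Since $J\otimes I$ only joins equal levels, the enlarged scheme satisfies~\eqref{cauchy}, with $u,v,\ell$ in column $0$. Its relaxation time satisfies (iv). If $\hat a^{(j)}$ is the vector of modes in column $j$, the new terms of the Hamiltonian are
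\[
ib_j\,\hat a^{(j+1)\dagger}\hat a^{(j)}+\text{h.c.}
\]
It remains to choose the physical modes $\hat c^{(j)}=U^{(j)}\hat a^{(j)}$, with $U^{(j)}$ unitary.

In column $0$ the passive matrix is $iK$, with $K$ real and skew-symmetric. Let $f_1,f_2,f_3$ be the normalized vectors $u,v,\ell$. By the Gram--Schmidt process, extend them to a real orthonormal basis such that $Kf_j\in\operatorname{span}\{f_1,\dots,f_{j+3}\}$. If a step produces no new direction, take any further orthogonal unit vector. By skew-symmetry, $f_j^\top Kf_k=0$ for $|j-k|>3$. Let $U^{(0)}$ have rows $f_j^\top$. Then the crystal joins sites $1$ and $2$ of this column, the loss acts on site $3$, and the passive couplings have range at most $3$.

For the last column, the Bloch--Messiah decomposition provides $U^{(n)}$ such that the first $2N$ sites carry the purification. The first $N$ of them then carry the target.

By~\cite{C16}, every $n\times n$ unitary matrix is a product of $n$ block-diagonal unitary matrices with blocks of size at most two. Factor $U^{(n)}U^{(0)\dagger}=U_n\cdots U_1$ in this way, and put $U^{(j)}=U_j\cdots U_1U^{(0)}$. The terms between columns become
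\[
ib_j\,\hat c^{(j+1)\dagger}U_{j+1}\hat c^{(j)}+\text{h.c.}
\]
They join only horizontal or diagonal neighbours, and their coefficients have modulus at most one.
\end{proof}

\begin{rem}
All levels in this construction are at most $r+2\delta$. Starting from the vacuum, the relative error of the covariance matrix is therefore at most $\gamma\in(0,1)$ after time $O(\tau(r+\log(1/\gamma)))$.
\end{rem}

For bounded $\norm V$, Theorem~\ref{lattice} uses $O(N^2)$ modes and has $\tau=O(N^2\log(2N))$. The next result shows that little can be saved.

\begin{thm}\label{count}
Fix $d\ge1$. For almost every zero-mean pure $N$-mode Gaussian state, any single-crystal realization in which each mode is coupled to at most $d$ others has
\[
n\ge\frac{N(N+1)-2}{d+1}
\]
modes. If its loss rate satisfies $\kappa\le1$, then also $\tau\ge2n$.
\end{thm}

\begin{proof}
For each $n$ there are finitely many choices of the coupling graph and of the special modes. Each choice has at most $(d+1)n+2$ real parameters, and the steady covariance matrix is a rational function of them. The pure states form a manifold of dimension $N(N+1)$. Those reached with $(d+1)n+2<N(N+1)$ thus form a set of measure zero. Finally, $\tr\mathcal A=-\kappa$, so $e^{-\kappa\tau}=\det\Phi(\tau)\le e^{-2n}$.
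\end{proof}

\section{Conclusion}

We have shown that, given lossless auxiliary modes, one pumped crystal and one lossy mode are enough to assign any Gaussian covariance matrix, even on a short-range grid with bounded rates. For pure targets, the optimal product of pump strength and relaxation time is of order $r^2+\sum_jr_j$. With unrestricted passive couplings, one crystal comes within a factor $O(\log(2+r))$ of it. The constants in our upper bounds are large and have not been optimized. Removing the logarithm, and treating stray loss in the auxiliary modes, are left open.

\section*{Appendix}

Here we prove~\eqref{mainres}, with the notation from the proof of Lemma~\ref{ladder}. Let $B=T-e_{-1}e_{-1}^\top$ and $\xi=e^{-\delta}\le\frac12$. A profile $\sigma$ also denotes the diagonal matrix of its values on the chain. Every profile satisfies $\sigma_j\le\theta^{-|j-k|}\sigma_k$. Implied constants in this Appendix do not depend on $\delta$.

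\subsection*{1. A weighted estimate for the chain}

The proof of the next lemma is a positive commutator argument in the spirit of~\cite{M81}.

\begin{lem}\label{weighted}
Let $\rho$ be a profile of mass at most $2$, and let $\sigma=\Delta+\rho$. Suppose that $\rho=0$ or $|\omega|\le1.9$. If $\delta$ exceeds an absolute constant, then $\mathcal R(\omega)\triangleq(i\omega-B)^{-1}$ exists and
\[
\norm{\sigma^{1/2}\mathcal R(\omega)\sigma^{1/2}}\lesssim1 .
\]
\end{lem}

\begin{proof}
Let $y=(i\omega-B)x$, $X=\norm{\sigma^{1/2}x}$ and $Y=\norm{\sigma^{-1/2}y}$. We must show $X\lesssim Y$. First,
\begin{equation}\label{energy}
|x_{-1}|^2=\re\ip xy\le XY .
\end{equation}

Write $T=T_0+E$, where $T_0$ is the tridiagonal part. Then $(T_0x)_j=a_{j-1}x_{j-1}-a_jx_{j+1}$, with $a_j=w_jw_{j+1}$ for $-1\le j<n$ and $a_j=0$ otherwise. The equation reads
\begin{equation}\label{T0}
T_0x=i\omega x+f,\qquad f=x_{-1}e_{-1}-Ex-y .
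\end{equation}
Put $\chi_j=1+\sum_{p>j}\rho_p$ and $d_j=\chi_ja_j$. Define a symmetric matrix $\Pi$ by $(\Pi x)_j=d_{j-1}x_{j-1}+d_jx_{j+1}$. Expanding, and using $2\re\bar\alpha\beta=|\alpha|^2+|\beta|^2-|\alpha-\beta|^2$ on the cross terms, we find
\begin{equation}\label{ident}
-2\re\ip{\Pi x}{T_0x}=\sum_jh_j|x_j|^2-\norm{\rho^{1/2}T_0x}^2,
\end{equation}
where
\[
h_j=2\chi_j(a_{j-1}^2-a_j^2)+(2\rho_j+\rho_{j-1})a_{j-1}^2+\rho_{j+1}a_j^2 .
\]
For $0\le j<n$, \eqref{taper} gives $a_{j-1}^2-a_j^2\ge10^{-6}\Delta_j$. Hence
\begin{equation}\label{pos}
h_j\ge10^{-6}\Delta_j+3.98\,\rho_j .
\end{equation}
This also holds for $j=n$, because $a_n=0$, $\chi_n\ge1+\rho_{n+1}$ and $\Delta_n\le4$. At the remaining site, $|h_{-1}|\lesssim1$.

Next we estimate the long-range part. Let $\tilde w_j=w_j$ for $0\le j\le n$, and $\tilde w_j=0$ otherwise. Let $t_p=\sinh\delta/\sinh(p\delta)$ for odd $p$ with $|p|\ge3$, and $t_p=0$ otherwise. Then $E_{jk}=t_{j-k}\tilde w_j\tilde w_k$ and $|t_p|\le\xi^{|p|-1}$. In particular, $\norm{\sigma^{1/2}Ex}\lesssim\xi X$. Moreover,
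\begin{align*}
(\Pi E-E\Pi)_{jk}={}&t_{j-k-1}\big(d_{j-1}\tilde w_{j-1}\tilde w_k-d_k\tilde w_j\tilde w_{k+1}\big)\\
&+t_{j-k+1}\big(d_j\tilde w_{j+1}\tilde w_k-d_{k-1}\tilde w_j\tilde w_{k-1}\big).
\end{align*}
The sequences $d$ and $\tilde w$ are bounded, and their increments at $p$ are $O(\sigma_p)$ for all $p\in\mathbb Z$. This includes their jumps at the ends of the chain, because $\sigma\ge\pi^0+\pi^n$. So each bracket has modulus $O\big((1+|j-k|)\theta^{-|j-k|}\sqrt{\sigma_j\sigma_k}\big)$. Schur's test gives
\[
|2\re\ip{\Pi x}{Ex}|=|\ip{x}{(\Pi E-E\Pi)x}|\lesssim\xi X^2 .
\]

Since $\re\ip{\Pi x}{i\omega x}=0$, $|x_0|\le X$ and $\norm{\sigma^{1/2}\Pi x}\lesssim X$, equations~\eqref{energy} and~\eqref{T0} now give
\[
|\re\ip{\Pi x}{T_0x}|\lesssim X\sqrt{XY}+\xi X^2+XY .
\]
They also give $\norm{\rho^{1/2}f}^2\lesssim XY+\xi^2X^2+Y^2$. As $\rho=0$ or $\omega^2\le3.61$, it follows that
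\[
\norm{\rho^{1/2}T_0x}^2\le3.7\norm{\rho^{1/2}x}^2+O(XY+\xi^2X^2+Y^2).
\]
Inserting these bounds and~\eqref{pos} into~\eqref{ident}, we obtain
\[
X^2\lesssim\xi X^2+X^{3/2}Y^{1/2}+XY+Y^2 .
\]
For small $\xi$ the first term on the right is absorbed, and $X\lesssim Y$ follows.
\end{proof}

On the chain $\sigma\ge1/(n+1)$. Also, \eqref{decay} gives
\begin{equation}\label{phibound}
\norm{(\pi^{j_k})^{-1/2}\phi_k}\lesssim1 .
\end{equation}

\subsection*{2. Choice of the frequencies}

Let $F_k(\omega)=\re\phi_k^\top\mathcal R(\omega)\phi_k$. Apply Lemma~\ref{weighted} with $\rho=\pi^{j_k}$. For $|\omega|\le1.9$ it gives
\begin{equation}\label{Fk}
|F_k(\omega)|\lesssim1,\qquad |F_k'(\omega)|\le\norm{\mathcal R^\dagger\phi_k}\,\norm{\mathcal R\phi_k}\lesssim n .
\end{equation}

Up to an error of norm $O(\xi)$, the vector $\phi_k$ is supported on two even sites $j,j+2$ with $j\delta\le r_k\le(j+2)\delta$. A vector $\phi$ supported on two such sites satisfies $\norm{T_0\phi}\le1.003\sqrt3\,\norm\phi$. Since $\norm{\phi_k}\ge1$ and $\norm E\lesssim\xi$, for large $\delta$ we have
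\[
\norm{B\phi_k}=\norm{T\phi_k}\le1.75\norm{\phi_k}.
\]
We now fix $\delta$ so that this inequality and Lemma~\ref{weighted} both hold.

By the identity in~\eqref{energy}, $F_k=|e_{-1}^\top\mathcal R\phi_k|^2$. This is the squared modulus of the Fourier transform of the real function $e_{-1}^\top e^{Bt}\phi_k$, $t\ge0$, which vanishes at $t=0$. The matrix $B$ is Hurwitz by Lemma~\ref{weighted}, and $B+B^\top=-2e_{-1}e_{-1}^\top$. Hence $\int_0^\infty|e_{-1}^\top e^{Bt}x|^2dt=\frac12\norm x^2$ for all $x$. Plancherel's theorem gives
\[
\int_{\mathbb R}F_k\,d\omega=\pi\norm{\phi_k}^2,\qquad \int_{\mathbb R}\omega^2F_k\,d\omega=\pi\norm{B\phi_k}^2 .
\]
As $F_k$ is even and nonnegative, Chebyshev's inequality yields
\[
\int_0^{1.8}F_k\,d\omega\ge\frac\pi2\Big(1-\frac{1.75^2}{1.8^2}\Big)>0.08 .
\]
By~\eqref{Fk}, the set $\{\omega\in[0,1.8]:F_k(\omega)\ge0.02\}$ therefore has measure at least an absolute constant $\mu>0$.

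Choose $\omega_1,\dots,\omega_m$ from these sets one at a time, each at distance at least $\mu/(4m)$ from $0$ and from the earlier choices. This is possible because the excluded set always has measure less than $\mu$.

List the $2m$ numbers $\pm\omega_k$ as $\nu_l$, and let $\phi_l$, $j_l$, $F_l$ be the data of the corresponding $k$. The $\nu_l$ are $\mu/(4m)$-separated, and $F_l(\nu_l)\ge0.02$. By this separation, we can take $M=K_0(n+m\log(2m))$, with an absolute constant $K_0\ge10$, such that
\begin{equation}\label{harm}
\sum_{l\ne l_0}|\omega-\nu_l|^{-1}\le M
\end{equation}
for every $\omega$, where $\nu_{l_0}$ is a frequency nearest to $\omega$. Put $c^2=\eta/M$, with $0<\eta\le1$ to be chosen below.

\subsection*{3. The resolvent of the full system}

Diagonalize each pair $k',k''$ by a unitary matrix. Write a vector as $(x,z)$, where $x$ lives on the chain and $z=(z_l)$. Its image $(y,\zeta)$ under $i\omega-A$ is given by
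\begin{equation}\label{full}
(i\omega-B)x+c\sum_l\phi_lz_l=y,\qquad i(\omega-\nu_l)z_l-c\,\phi_l^\top x=\zeta_l .
\end{equation}
Assume $\norm y,\norm\zeta\le1$. We must show $\norm x+\norm z\lesssim M$.

If $|\omega|\le1.9$, call the index $l_0$ \emph{resonant}. If $|\omega|>1.9$, no index is resonant, and all terms involving $l_0$ below are omitted. Let $\sum'$ run over the nonresonant indices. For these indices put $p_l=1/(M|\omega-\nu_l|)$, so that $p_l\le1$.

In the first case take $\rho=\pi^{j_{l_0}}+\sum'p_l\pi^{j_l}$, which has mass at most $2$ by~\eqref{harm}. In the second case take $\rho=0$. Then $p_l\le10/M$, so $\sum'p_l\pi^{j_l}\lesssim\Delta$. In both cases Lemma~\ref{weighted} applies with $\sigma=\Delta+\rho$. By~\eqref{phibound} and duality, for all vectors $x'$ and $z'$,
\begin{equation}\label{frame}
{\sum}'p_l|\phi_l^\top x'|^2\lesssim\norm{\sigma^{1/2}x'}^2,\qquad
\Big\lVert\sigma^{-1/2}{\sum}'p_l\phi_lz'_l\Big\rVert^2\lesssim{\sum}'p_l|z'_l|^2 .
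\end{equation}

Eliminating the nonresonant $z_l$ from~\eqref{full} gives $(i\omega-B+Q)x=\tilde y-c\,\phi_{l_0}z_{l_0}$, where
\[
Q={\sum}'\frac{c^2\phi_l\phi_l^\top}{i(\omega-\nu_l)},\qquad \tilde y=y-{\sum}'\frac{c\,\phi_l\zeta_l}{i(\omega-\nu_l)} .
\]
By~\eqref{frame}, $\norm{\sigma^{-1/2}Q\sigma^{-1/2}}\lesssim\eta$ and $\norm{\sigma^{-1/2}\tilde y}\lesssim\sqrt n+cM\lesssim\sqrt M$. For small $\eta$, a Neumann series shows that $\tilde{\mathcal R}=(i\omega-B+Q)^{-1}$ exists and that
\begin{equation}\label{pert}
\norm{\sigma^{1/2}(\tilde{\mathcal R}-\mathcal R)\sigma^{1/2}}\lesssim\eta .
\end{equation}

The resonant equation becomes
\begin{equation}\label{res}
\big(i(\omega-\nu_{l_0})+c^2\phi_{l_0}^\top\tilde{\mathcal R}\phi_{l_0}\big)z_{l_0}=\zeta_{l_0}+c\,\phi_{l_0}^\top\tilde{\mathcal R}\tilde y .
\end{equation}
Its right side has modulus $O(1+c\sqrt M)=O(1)$. Also $|\phi_{l_0}^\top\tilde{\mathcal R}\phi_{l_0}|\le K_1$ for an absolute constant $K_1\ge1$. If $|\omega-\nu_{l_0}|\ge2K_1c^2$, the coefficient of $z_{l_0}$ has modulus at least $c^2$. Otherwise, \eqref{Fk}, \eqref{pert} and $nc^2\le\eta$ give
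\[
\re\phi_{l_0}^\top\tilde{\mathcal R}\phi_{l_0}\ge F_{l_0}(\nu_{l_0})-O(\eta)\ge0.01,
\]
once $\eta$ is a small enough absolute constant. Fix such an $\eta$. In both cases the coefficient in~\eqref{res} has modulus at least $0.01c^2$, so $|z_{l_0}|\lesssim M$.

It follows that $\norm{\sigma^{1/2}x}\lesssim\sqrt M+c|z_{l_0}|\lesssim\sqrt M$, and hence $\norm x\lesssim\sqrt{nM}\le M$. For nonresonant $l$, \eqref{full} gives $|z_l|\le Mp_l(|\zeta_l|+c|\phi_l^\top x|)$. By~\eqref{frame} and $p_l\le1$,
\[
{\sum}'|z_l|^2\lesssim M^2\big(1+c^2\norm{\sigma^{1/2}x}^2\big)\lesssim M^2 .
\]
This proves~\eqref{mainres}. \qed

\end{document}
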